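# The effective sample size of non-parametric density estimation in the presence of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many independent observations can be simulated, with vanishing total variation error, from $n$ observations of an absolutely regular process with unknown law. The marginal density lies in an ellipsoid and is bounded away from zero and infinity. We obtain the exact order for every decay of the mixing coefficients, summable or not. For Sobolev smoothness $p>1/2$ and mixing exponent $s>1$ it is $n^{2ps/(2ps+1)}$. Below this order every procedure with bounded loss transfers from independent to dependent data. Above it the Le Cam deficiency tends to one, even if the bivariate densities are bounded in $L^2$. If their $L^2$ distances from independence are summable, a second phase transition appears: a fixed fraction of the sample size can be retained when $(2p-1)(s-1)>2$, and a power of $n$ is lost when $(2p-1)(s-1)<2$.

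## 1 Introduction

We study inference on the marginal density $f$ of a stationary process from observations $X_1,\dots,X_n$. A recurring finding is that weak dependence does not change rates of convergence. Viennet (1997) shows this for known smoothness and summable $\beta$-mixing coefficients. Lerasle (2009) and Asin and Johannes (2016) construct adaptive estimators under sufficiently fast polynomial mixing. The latter authors use an $L^2$ bound on the bivariate densities to remove the mixing coefficients from their penalty. Deb and Mukherjee (2024) find the rates for independent data in some problems with non-summable coefficients.

These results treat one procedure and one loss at a time. We ask the question behind them: how many independent observations is the dependent sample worth, for all decision problems at once? In Le Cam's terms, we seek the largest $N$ for which a randomisation of the data is close in total variation to an iid. $N$-sample from $f$.

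Consider smoothness $p>1/2$ and coefficients of order $k^{-s}$ with $s>1$. Keeping widely spaced observations (Berbee, 1979) allows $N=o(n^{s/(s+1)})$. Simulating from a good density estimator allows $N=o(n^{2p/(2p+1)})$. We prove that both can be improved, and that the exact order is
$$n^{2ps/(2ps+1)}.$$
This is one case of a formula valid for arbitrary mixing rates (Theorem 4.4). The formula shows that no positive bound on the coefficients, however fast it decays, guarantees $N$ of order $n$. This remains so under the bivariate condition of Asin and Johannes. Under a summable version of that condition, we find the boundary of the region of $(p,s)$ in which order $n$ is attainable (Theorem 4.5).

The closest earlier work is Neumann (1998), who couples a dependent and an independent sample so that most points agree, and derives strong approximations of kernel estimators. Such a coupling does not give closeness in total variation. Following Nussbaum (1996), Le Cam comparisons have been proved for specified time series models, for example by Grama and Neumann (2006) and Golubev, Nussbaum and Zhou (2010). Here the dependence is an unspecified nuisance. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) study when shuffling hides the dependence within iid. pairs. Axelrod et al. (2022) study the deficiency between iid. samples of different sizes.

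Section 2 introduces the model and the effective sample size. Section 3 gives two randomisations for independent data, the first of which is our main tool. Section 4 contains the upper and lower bounds under dependence. Proofs are given in the Appendix.

## 2 Model assumptions and notations

### 2.1 Assumptions and notations

Let $\varphi_{2k-1}(x)=\sqrt2\cos(2\pi kx)$ and $\varphi_{2k}(x)=\sqrt2\sin(2\pi kx)$ on $[0,1]$, and write $[f]_j=\int f\varphi_j$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix, and $|\cdot|$ is the Euclidean norm. We put $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

Fix $r>0$, $c\in(0,1)$ and positive weights $1=a_1\ge a_2\ge\cdots$ tending to zero. Define
$$\mathcal F=\Big\{f:\ \textstyle\int f=1,\ \ c\le f\le 1/c,\ \ \sum_{j\ge1}[f]_j^2/a_j\le r^2\Big\}.$$
Upper bounds require one of the following conditions.

**(A1)** $\sup_j j^{1+\epsilon}a_j<\infty$ for some $\epsilon\in(0,1]$.

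**(A2)** $\inf_j ja_j>0$.

Constants $C$ may change from line to line. They depend neither on $n$ nor on the particular process in the class considered.

### 2.2 Observations

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary with law $P$ and marginal density $f=f_P$. Its coefficient $\beta_k$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. By induction, $J$ successive blocks of observations at mutual distance at least $k$ are within $J\beta_k$ of independent blocks in total variation. We call this *decoupling*.

Fix any sequence $1=b_0\ge b_1\ge\cdots$ tending to zero. Let $\mathcal P$ be the class of laws with $f_P\in\mathcal F$ and $\beta_k\le b_k$ for all $k\ge 1$. Given $\gamma,G>0$, the subclasses $\mathcal P_1,\mathcal P_2,\mathcal P_3$ are defined by the following conditions, respectively. In the first two, $(X_0,X_k)$ is required to have a density $f_{0,k}$.

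**(D1)** $\sup_{k\ge1}\|f_{0,k}-f\otimes f\|\le\gamma$.

**(D2)** $\sum_{k\ge1}\|f_{0,k}-f\otimes f\|\le\gamma$.

**(D3)** $\operatorname{Var}\big(\sum_{i=1}^kh(X_i)\big)\le Gk\|h\|^2$ for all $k\ge1$ and $h\in L^2$.

Condition (D1) is the one used by Asin and Johannes (2016). Condition (D2) implies (D1), and also (D3) with $G=1/c+2\gamma$.

### 2.3 Methodology and background

Write $P_n$ for the law of $(X_1,\dots,X_n)$. The deficiency over a class $\mathcal Q$ is
$$\delta_n(N,\mathcal Q)=\inf_{\mathcal M}\ \sup_{P\in\mathcal Q}\ \mathrm{TV}\big(\mathcal MP_n,\ f_P^{\otimes N}\big),$$
where $\mathcal M$ runs over the Markov kernels from $[0,1]^n$ to $[0,1]^N$. It is non-decreasing in $N$. If it tends to zero, then any procedure for $N$ iid. observations can be applied to the randomised data. For every loss with values in $[0,1]$, its risk changes by $o(1)$, uniformly over $\mathcal Q$.

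Define
$$q=\min\{k\ge1:\ b_k\le k/n\},\qquad \tau_m=\sum_{k=0}^{q-1}\min(1,mb_k),$$
$$m^*=\max\{m\ge1:\ a_m\ge\tau_m/n\},\qquad N_n^*=n/\tau_{m^*}.$$
We call $N^*=N_n^*$ the *effective sample size*. The quantity $\tau_m$ is a truncated form of the squared norm of Doukhan, Massart and Rio (1995), evaluated at the normalised indicator of a set of probability $1/m$.

The definitions give $q\le n$, $q/n\to0$, $b_k\ge q/(2n)$ for $k<q$, and $1\le\tau_m\le\tau_{m+1}\le2\tau_m$. Consequently
$$q\min\Big(1,\frac{mq}{2n}\Big)\le\tau_m\le q,\qquad N^*\ge \frac nq,\qquad a_{m^*}\ge\frac1{N^*},\qquad a_{m^*+1}\le\frac2{N^*}.\tag{2.1}$$
In particular $1/N^*\asymp\min_m\max(a_{m+1},\tau_m/n)$. This is the usual compromise between bias and variance, with $\tau_m$ in place of the dimension $m$.

**Illustration 1.** For $p>0$ consider (p) $a_j=j^{-2p}$ and (e) $a_j=\exp(1-j^{2p})$. Each satisfies (A1) or (A2).

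If $b_k=(1+k)^{-s}$, then $q\asymp n^{1/(s+1)}$. For $m\le q^s$, the order of $\tau_m$ is $mq^{1-s}$, $m\log(eq/m)$ or $m^{1/s}$, according as $s<1$, $s=1$ or $s>1$. For larger $m$ it is $q$. If $b_k=e^{-k}$, then $\tau_m\asymp\min(\log n,\log(em))$. The resulting orders of $N_n^*$ are as follows.

| | (p), $p\le\frac12$ | (p), $p>\frac12$ | (e) |
|---|---|---|---|
| $0<s<1$ | $n^{s/(s+1)}$ | $n^{4ps/((s+1)(2p+1))}$ | $n^{2s/(s+1)}(\log n)^{-1/(2p)}$ |
| $s=1$ | $n^{1/2}$ | $(n/\log n)^{2p/(2p+1)}$ | $n(\log n)^{-1-1/(2p)}$ |
| $s>1$ | $n^{s/(s+1)}$ | $n^{2ps/(2ps+1)}$ | $n(\log n)^{-1/(2ps)}$ |
| $b_k=e^{-k}$ | $n/\log n$ | $n/\log n$ | $n/\log\log n$ |

## 3 Independent observations

Our construction first turns the empirical Fourier coefficients of separated blocks into a Gaussian vector with known covariance. It then turns that vector into an iid. sample.

The first step must work when the dimension is too large for a central limit theorem and the covariance cannot be learned accurately. The following bound has no explicit dependence on the dimension.

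**Proposition 3.1.** *For every integer $R\ge3$ there are constants $\kappa\in(0,1)$ and $C$, depending only on $R$, with the following property. For all $m,B\in\mathbb N$ and $t>0$ there is a Markov kernel from $(\mathbb R^m)^{2B}$ to $\mathbb R^m$ such that, whenever $V_1,\dots,V_{2B}$ are iid. with mean $\mu$ and $W_l=(V_l-\mu)/(Bt)$ satisfies $|W_l|^2\le\kappa$, its output $Z$ satisfies*
$$\mathrm{TV}\big(\mathcal L(Z),\mathcal N(\mu,t^2I)\big)\le \mathbb P\Big(\Big\|\sum_{l=1}^BW_lW_l^\top\Big\|>\kappa\Big)+C\big(B\,\mathbb E|W_1|^R+\mathbb E|W_1|^2\big).$$

**Remark 2.** Each centred observation $v$ is multiplied by a random scalar, and a multiple of $vv^\top$ is subtracted from the covariance of added Gaussian noise. The multiplier is chosen so that the combined effect on the output *law* is linear in $v$, up to order $R$. After averaging, only the mean of $v$ remains. Multipliers with prescribed moments come from the wild bootstrap (Mammen, 1993). Approximating a signed kernel by a Markov kernel is used by Lou, Bresler and Pananjady (2024). Our proof follows Lindeberg's replacement scheme.

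The second step plays the role of the theorem of Nussbaum (1996). It loses a constant factor, but covers all Sobolev indices $p>1/2$.

**Proposition 3.2.** *Assume (A1). There is $c_0>0$, depending only on $c$, such that from $dY=f\,dx+t\,dW$, with $W$ a Brownian motion and $t^2\le c_0/N$, a Markov kernel produces $N$ points whose total variation distance from $f^{\otimes N}$ tends to zero as $N\to\infty$, uniformly over $\mathcal F$.*

We also use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If $A_l$ are independent positive semi-definite $m\times m$ matrices with $\|A_l\|\le L$, then
$$\mathbb P\Big(\big\|\textstyle\sum_lA_l\big\|\ge2\big\|\sum_l\mathbb EA_l\big\|+x\Big)\le me^{-x/L},\qquad x>0.\tag{3.1}$$

## 4 Dependent observations

### 4.1 Arbitrary mixing coefficients

To apply Proposition 3.1 without a logarithmic loss, we need to control the few blocks whose sums are large.

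**Lemma 4.1.** *Assume (A1). Let $m=m^*$, $\tau=\tau_{m^*}$, $\varphi=(\varphi_j)_{j\le m}$ and*
$$U=(n\tau)^{-1/2}\sum_{i=1}^q\big(\varphi(X_i)-\mathbb E\varphi(X_i)\big).$$
*There is $\epsilon'>0$ such that, with $\omega=(N^*)^{-\epsilon'}$, for all large $n$ and all $P\in\mathcal P$,*
$$|U|\le4,\qquad \frac nq\,\|\mathbb E\,UU^\top\|\le C,\qquad \frac nq\,\mathbb E\big[|U|^2\mathbf 1_{\{|U|>\omega\}}\big]\le C.$$

**Proposition 4.2 (Upper bound).** *Assume (A1) or (A2). If $N_n/N_n^*\to0$, then $\delta_n(N_n,\mathcal P)\to0$.*

**Proposition 4.3 (Lower bound).** *For all weights $(a_j)$ and every $\gamma>0$, if $N_n/N_n^*\to\infty$, then $\delta_n(N_n,\mathcal P_1)\to1$.*

Since $\mathcal P_1\subset\mathcal P$, the two bounds give our main result.

**Theorem 4.4.** *Assume (A1) or (A2), and let $(b_k)$ be arbitrary as in Section 2.2. For both $\mathcal Q=\mathcal P$ and $\mathcal Q=\mathcal P_1$,*
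$$\delta_n(N_n,\mathcal Q)\longrightarrow\begin{cases}0&\text{if }N_n/N_n^*\to0,\\ 1&\text{if }N_n/N_n^*\to\infty.\end{cases}$$

If every $b_k$ is positive, then $q$, $m^*$ and $\tau_{m^*}$ all diverge, so $N_n^*=o(n)$. This is compatible with the rates recalled in the Introduction. The integrated squared risk involves the trace of the covariance matrix of the first $m$ empirical coefficients, which is $O(m/n)$ under summable mixing. The deficiency is sensitive to the worst single direction.

### 4.2 Summable bivariate dependence

Under (D3), and hence under (D2), no direction has an inflated variance. Two densities $f,f'$ are then distinguished by the statistic $\sum_i(f-f')(X_i)$ as soon as $n\|f-f'\|^2\to\infty$, just as for independent data. One might therefore expect an effective sample size of order $n$. This holds only when smoothness and mixing are jointly strong enough.

**Theorem 4.5.** *Let $a_j=j^{-2p}$ and $b_k=(1+k)^{-s}$ with $p,s>0$, and let $\gamma,G>0$.*

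*(i) If $(2p-1)(s-1)>2$, there is $\rho>0$ such that $\delta_n(\lfloor\rho n\rfloor,\mathcal P_3)\to0$. Hence the same holds for $\mathcal P_2$.*

*(ii) If $(2p-1)(s-1)<2$, there is $\epsilon>0$ such that $\delta_n(\lceil n^{1-\epsilon}\rceil,\mathcal P_2)\to1$.*

For (ii) we hide a finite affine plane in $[0,1]$ and let the process make rare long visits to its lines. A correct simulation must spread the excess mass over the whole plane, but the data reveal only a few lines.

**Conclusions and perspectives.** Theorem 4.4 gives the value of a mixing sample, measured in independent observations, up to constant factors. The randomisation uses the bounds $(a_j)$ and $(b_k)$ but no model for the dependence. We have not treated densities that may vanish, or weights satisfying neither (A1) nor (A2). Under (D2), the boundary $(2p-1)(s-1)=2$ and the exact exponent below it remain open.

## A Appendix: Proofs of Section 3

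**Proof of Proposition 3.1.** By scaling, assume $t=1$.

*The multiplier.* Let $\xi$ be standard normal. Gauss–Hermite quadrature provides a bounded variable $\zeta$ with the same first $R$ moments as $\xi$. Put $K=\|\zeta\|_\infty^2$ and $\kappa=1/(16K)$. The formula
$$\mathbb Eg(\eta)=\mathbb E\big[(1+\zeta/\sqrt K)\,g(\sqrt K\zeta)\big]$$
defines a probability law for $\eta$. For polynomials $g$ of degree less than $R$, moment matching and Gaussian integration by parts give $\mathbb Eg(\eta)=\mathbb Eg(\sqrt K\xi)+\mathbb Eg'(\sqrt K\xi)$. For smooth $g$, Taylor's formula therefore yields
$$\big|\mathbb Eg(\eta)-\mathbb Eg(\sqrt K\xi)-\mathbb Eg'(\sqrt K\xi)\big|\le C\|g^{(R)}\|_\infty.\tag{A.1}$$

*The kernel.* Let $z$ be the average of $V_{B+1},\dots,V_{2B}$. For $l\le B$ put
$$v_l=(V_l-z)/B,\qquad \Sigma_l=I-K\sum_{i\le l}v_iv_i^\top.$$
Draw independent copies $\eta_l$ of $\eta$. If $\Sigma_B\succeq I/2$, draw $Z$ from $\mathcal N(z+\sum_{l\le B}\eta_lv_l,\Sigma_B)$. Otherwise set $Z=0$.

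*The error.* Put $d=(\mu-z)/B$. Then $\mathbb E[B|d|^2]=\mathbb E|W_1|^2$, so the event $B|d|^2>\kappa$ has probability at most $\mathbb E|W_1|^2/\kappa$. Condition on a value of $z$ with $B|d|^2\le\kappa$. The vectors $v_l=W_l+d$ are iid. with mean $d$, and $K|v_l|^2\le1/4$. Moreover, $\|\sum_{l\le B}W_lW_l^\top\|\le\kappa$ implies $\Sigma_B\succeq I/2$.

Let $T$ be the first $l$ for which $\Sigma_l\succeq I/2$ fails, or $T=B$ if there is none. Then $\Sigma_l\succeq I/4$ for $l\le T$. Fix a Borel set $E$, and for $l\le T$ define
$$F_l(x)=\mathcal N(x,\Sigma_l)(E),\qquad x_l=z+(B-l)d+\sum_{i\le l}\eta_iv_i.$$
Thus $F_0(x_0)=\mathcal N(\mu,I)(E)$. Also, $\mathbb EF_T(x_T)$ differs from $\mathbb P(Z\in E)$ by at most the probability that $\Sigma_B\succeq I/2$ fails. Differentiating the Gaussian density shows that the $k$-th derivative of $F_l$ in a direction $v$ is bounded by $\sqrt{k!}\,|\Sigma_l^{-1/2}v|^k\le\sqrt{k!}\,(2|v|)^k$.

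The event $\{T\ge l\}$ is determined by the first $l-1$ steps. On this event put $x=x_{l-1}-d$ and $g(y)=F_l(x+yv_l)$. Since $\Sigma_l+Kv_lv_l^\top=\Sigma_{l-1}$, integration over $\xi$ gives
$$\mathbb E_\xi\, g(\sqrt K\xi)=F_{l-1}(x),\qquad \mathbb E_\xi\, g'(\sqrt K\xi)=v_l^\top\nabla F_{l-1}(x).$$
Apply (A.1) and average over $v_l$. Given the first $l-1$ steps, the expectation of $F_l(x_l)=g(\eta_l)$ is
$$F_{l-1}(x)+d^\top\nabla F_{l-1}(x)+O(\mathbb E|v_l|^R)=F_{l-1}(x_{l-1})+O\big(\mathbb E|W_1|^R+|d|^2\big).$$
Summing over $l\le T$ and averaging over $z$ proves the claim. ∎

**Proof of Proposition 3.2.** We use Theorem 2 of Nacu and Peres (2005). If $h$ is real analytic on a closed interval $I\subset(0,1)$ and takes values in $(0,1)$, then an algorithm turns iid. Bernoulli$(x)$ variables, with $x\in I$ unknown, into one Bernoulli$(h(x))$ variable. The number $T$ of inputs it uses has exponential tails.

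These tails are uniform in $x$. Indeed, $\{T>k\}$ depends on $k$ inputs, so a likelihood ratio bound extends an exponential estimate at $x$ to a neighbourhood of $x$, and $I$ is compact. Hence $\sup_{x\in I}\mathbb Ee^{uT}\le2$ for some $u>0$. We take $I=[\Phi(c),\Phi(1/c)]$ and $h=c\,\Phi^{-1}/2$, where $\Phi$ is the standard normal distribution function.

Divide $[0,1]$ into $M=\lfloor N/\log^2N\rfloor$ equal cells. Let $\theta_i\in[c,1/c]$ be the average of $f$ on cell $i$, and let $\bar f$ be the corresponding step function. The increments of $Y$ provide independent $\mathcal N(\theta_i,Mt^2)$ variables. Put $J=\lfloor N/(c_0M)\rfloor$, so that $Mt^2\le1/J$. By adding noise and using the sufficiency of the Gaussian sample mean, we obtain $J$ iid. $\mathcal N(\theta_i,1)$ variables for each cell. Their signs give Bernoulli$(\Phi(\theta_i))$ variables.

In each cell run the algorithm an independent Poisson$(\lambda)$ number of times, where $\lambda=4N/(cM)$. With unlimited inputs, the number of successes is Poisson$(2N\theta_i/M)$. More than $J$ inputs are needed with probability at most $e^{\lambda-uJ}$, which is at most $e^{-\lambda}$ for small $c_0$. Since $Me^{-\lambda}\to0$, we may disregard this event in all cells.

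For each success, place a uniform point in its cell. This gives a Poisson process with intensity $2N\bar f$. With probability tending to one it has at least $N$ points, and $N$ of them taken in random order are iid. with density $\bar f$.

Finally, split the Fourier series of $f$ at index $M$, and apply Poincaré's inequality on each cell to the low frequencies. Under (A1) this gives $\|f-\bar f\|^2\le CM^{-1-\epsilon}$. Therefore
$$\mathrm{TV}(f^{\otimes N},\bar f^{\otimes N})^2\le N\|f-\bar f\|^2/c\to0.\qquad∎$$

## B Appendix: Proofs of Section 4

### B.1 Proofs of Section 4.1

**Proof of Lemma 4.1.** By (A1) and (2.1), $m\le C(N^*)^{1/(1+\epsilon)}$. Hence $\vartheta=(m/N^*)^{1/2}$ is eventually bounded by a negative power of $N^*$. If $mq\ge2n$, then (2.1) would give $N^*=n/q\le m/2$, which is impossible for large $n$. So (2.1) yields
$$q^2\le2\Lambda^2,\qquad\text{where }\Lambda=(n\tau/m)^{1/2}=\tau/\vartheta.$$
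Each centred summand has norm at most $\sqrt{8m}$. Thus $|U|^2\le8q^2/\Lambda^2\le16$.

For $h=u^\top\varphi$ with $|u|=1$, we have $\|h\|=1$ and $\|h\|_\infty^2\le2m$. It follows that $|\operatorname{Cov}(h(X_0),h(X_k))|\le\min(1/c,4mb_k)$, and so
$$\operatorname{Var}\Big(\sum_{i=1}^{\ell}h(X_i)\Big)\le C\ell\tau\qquad(\ell\le q).\tag{B.1}$$
This proves the second assertion.

For the third we let the block length depend on the deviation level, as in the Fuk–Nagaev inequality of Rio (2017). Consider independent centred vectors of norm at most $y$, whose squared norms have total expectation $v$. By Kolmogorov's inequality, their partial sums leave the ball of radius $y$ with probability at most $v/y^2$. At the first exit the norm is at most $2y$. Restarting at each exit, we see that the norm of the sum exceeds $2Jy$ with probability at most $(v/y^2)^J$, for any integer $J\ge2$.

Let $1\le\ell<q$, and cut $\{1,\dots,q\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Decouple the odd and the even blocks separately. The preceding bound applies with $y=\ell\sqrt{8m}$ and, by (B.1), with $v\le Cqm\tau$. The variable $D=\Lambda|U|/(4J\sqrt8)$ is smaller than $q$, and we obtain
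$$\mathbb P(D>\ell)\le2\,(Cq\tau/\ell^2)^J+2qb_\ell/\ell.$$

Put $\ell_0=\lceil\vartheta^{1/4}\Lambda\rceil$. Then $\tau\le\ell_0\le2\vartheta^{1/4}\Lambda$ and $q\tau/\ell_0^2\le(2\vartheta)^{1/2}$. On $\{D>2\ell_0\}$ we have $D^2\le8\sum_{\ell_0\le\ell<D}\ell$. Using also $n/q\le N^*$, we get
$$\frac nq\,\mathbb E\big[|U|^2\mathbf 1_{\{D>2\ell_0\}}\big]\le\frac{C_Jn}{q\Lambda^2}\sum_{\ell_0\le\ell<q}\ell\,\mathbb P(D>\ell)\le C_JN^*\vartheta^{J/2}+\frac{C_J}\tau\sum_{\ell_0\le\ell<q}mb_\ell.$$
The first term is bounded for a large fixed $J$. For $\tau\le\ell<q$ we have $mb_\ell<1$, since otherwise $\tau\ge\ell+1$. The last sum is therefore at most $\tau$. Finally, $D\le2\ell_0$ implies $|U|\le C_J\vartheta^{1/4}\le\omega$, if $\epsilon'$ is small and $n$ is large. ∎

**Proof of Proposition 4.2.** Under (A2), the last inequality in (2.1) gives $m^*\ge N^*/C\ge n/(Cq)$. The first then gives $\tau_{m^*}\ge q/C$, so $N_n=o(n/q)$. By decoupling, $(X_q,X_{2q},\dots,X_{N_nq})$ is within $N_nb_q\le N_nq/n\to0$ of an iid. sample.

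Now assume (A1). By monotonicity we may suppose that $N_n\to\infty$. Put $t^2=c_0/N_n$, so that $t^2N^*\to\infty$. Fix $\rho\in(0,1/4)$ and let $B=\lfloor\rho n/q\rfloor$. Take $2B$ blocks of length $q$, separated by gaps of length $q$. Decoupling them costs at most $2Bb_q\le2\rho$.

Let $V_l$ be the average of $\varphi(X_i)$ over block $l$, so that $\mu=([f]_j)_{j\le m^*}$. In Proposition 3.1 we then have $W_l=\alpha U_l$, where the $U_l$ are independent copies of $U$ and
$$\alpha^2=\frac{n\tau}{(qBt)^2}\le\frac4{\rho^2t^2N^*}\to0.$$
Choose $R\ge3$ with $N^*\omega^R\le1$. Since $B\le n/q\le N^*$, Lemma 4.1 gives
$$|W_l|\le4\alpha,\qquad B\,\mathbb E|W_1|^R\le C\alpha^R.$$

Split $\sum_{l\le B}U_lU_l^\top$ according to whether $|U_l|\le\omega$. By (3.1) and Lemma 4.1, the part with $|U_l|\le\omega$ has norm at most $C$, except with probability at most $m^*e^{-1/\omega^2}\to0$. The other part has expected trace at most $C$. Hence $\|\sum_{l\le B}W_lW_l^\top\|\to0$ in probability, uniformly over $\mathcal P$.

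Proposition 3.1 now produces $\mathcal N(\mu,t^2I)$ with error $o(1)$. Append an independent $\mathcal N(1,t^2)$ coefficient for the constant function, and independent $\mathcal N(0,t^2)$ coefficients for $j>m^*$. This is white noise whose drift is the truncated Fourier series of $f$. Its total variation distance from white noise with drift $f$ is at most $r\sqrt{a_{m^*+1}}/t$, which tends to zero by (2.1).

Proposition 3.2 therefore gives $\limsup_n\delta_n(N_n,\mathcal P)\le2\rho$. Since $\rho$ is arbitrary, the proof is complete. ∎

Both lower bounds use the following variant of the $M/G/\infty$ queue. Let $\lambda_1,\dots,\lambda_Q\ge0$, let $g$ be a density, and let $\Psi$ be a bounded random density. Independently for each $i\in\mathbb Z$ and $L\le Q$, start a Poisson$(\lambda_L)$ number of *runs* covering the times $i,\dots,i+L-1$. Each run carries an independent copy of $\Psi$.

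Given the runs, draw the $X_i$ independently. If $i$ is not covered, use the density $g$. Otherwise use the density of the most recently started run covering $i$, with ties broken by length and then by a fixed numbering.

**Lemma B.1.** *This process is strictly stationary. With $\theta=1-\exp(-\sum_LL\lambda_L)$,*
$$f=(1-\theta)g+\theta\,\mathbb E\Psi,\qquad \beta_k\le2\sum_{L>k}L\lambda_L,\qquad \|f_{0,k}-f\otimes f\|\le2\theta\,\big\|\mathbb E(\Psi-g)^{\otimes2}\big\|\,\mathbf 1_{\{k<Q\}}.$$

**Proof.** Stationarity is clear, and a given time is covered with probability $\theta$. Rebuild $(X_i)_{i\ge k}$ ignoring all runs started at times $\le0$. The result is independent of $(X_i)_{i\le0}$. It differs from the original with probability at most $\sum_{L>k}L\lambda_L$. This bounds $\beta_k$ and gives independence for $k\ge Q$.

Let $\pi_1$ be the probability that times $0$ and $k$ use the same run, and $\pi_2$ the probability that they use two different runs. Then
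$$f_{0,k}-f\otimes f=\pi_1\,\mathbb E(\Psi-g)^{\otimes2}+(\pi_2-\theta^2)(\mathbb E\Psi-g)^{\otimes2}.$$
We have $\pi_1+\pi_2\le\theta$. The second kernel is dominated by the first as a positive operator, so its $L^2$ norm is no larger. ∎

**Proof of Proposition 4.3.** Let $m=\min(m^*,\lfloor n/q\rfloor)$. By (2.1),
$$\tau_m\ge\tau_{m^*}/4,\qquad \tau_m\ge mq^2/(2n),\qquad a_m\ge\tau_m/n.$$
Let $\psi$ be the Fejér kernel of degree $\lceil m/2\rceil$. It is a density in the span of $1,\varphi_1,\dots,\varphi_m$, with $\|\psi\|_\infty\le2m$ and $m/4\le\|\psi-1\|^2\le2m$.

Put $h_k=\min(1/m,b_k)$ for $k<q$ and $h_q=0$. Fix $\alpha=\min(1/4,\gamma/16)$. For $v\in[0,1/2]$ let $u=v\,(m/(n\tau_m))^{1/2}$, so that $uq\le\sqrt2v\le1$. We apply Lemma B.1 with $\Psi=\psi$ and
$$\lambda_L=\alpha\,\frac{h_{L-1}-h_L}{L}\,(1+uL),\qquad 1\le L\le q.$$
Since $\sum_LL(h_{L-1}-h_L)=\tau_m/m$, the covering probability is
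$$\theta_v=1-\exp\big(-\alpha(1+u\tau_m)/m\big)\le2\alpha/m.$$
Take $g=(1-\theta_0\psi)/(1-\theta_0)$, which is a density not depending on $v$. The marginal density is then
$$f_v=1+\frac{\theta_v-\theta_0}{1-\theta_0}\,(\psi-1).$$

Lemma B.1 gives $\beta_k\le4\alpha b_k\le b_k$. As $\|\psi-g\|^2\le4m$, it also gives $\|f_{0,k}-f_v\otimes f_v\|\le16\alpha\le\gamma$. Moreover,
$$\|f_v-f_{v'}\|^2\asymp(v-v')^2\frac{\tau_m}n\asymp\frac{(v-v')^2}{N^*},\qquad \sum_j\frac{[f_v]_j^2}{a_j}\le Cv^2,\qquad \|f_v-1\|_\infty\le Cu\tau_m\le Cv.$$
The process thus belongs to $\mathcal P_1$ for all sufficiently small $v$.

The law of the sample depends on $v$ only through the Poisson counts at no more than $2n$ starting times. The Kullback–Leibler divergence of Poisson$(\lambda(1+x))$ from Poisson$(\lambda)$ is at most $\lambda x^2$. Hence the divergence of the sample law at $v$ from that at $0$ is at most
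$$2n\alpha u^2\tau_m/m=2\alpha v^2.$$

Choose $v_n\to0$ with $N_nv_n^2/N^*\to\infty$, fix $J$, and consider $v=jv_n$ for $j=1,\dots,J$. The densities are uniformly bounded, so $N_n$ times their pairwise squared Hellinger distances diverges. There are therefore disjoint sets $E_j$ with $f_{jv_n}^{\otimes N_n}(E_j)\to1$.

By Pinsker's inequality, the $J$ output laws of any kernel are within $o(1)$ of one common law. That law gives mass at most $1/J$ to some $E_j$. Hence $\liminf_n\delta_n(N_n,\mathcal P_1)\ge1-1/J$ for every $J$. ∎

### B.2 Proofs of Section 4.2

The sign of $(2p-1)(s-1)-2$ is that of $\frac12-\frac1{4p}-\frac1{s+1}$.

**Proof of Theorem 4.5 (i).** Here $p>1/2$, so (A1) holds. Choose $u$ with $\frac1{s+1}<u<\frac12-\frac1{4p}$, and put
$$\ell=\lceil n^u\rceil,\qquad m=\lceil n^{1/(2p)}\log n\rceil,\qquad B=\lfloor n/(4\ell)\rfloor,\qquad t^2=A/n,$$
where $A\ge1$ is a constant. Form $2B$ block averages as in the proof of Proposition 4.2, now with blocks and gaps of length $\ell$. Decoupling costs $O(n\ell^{-1-s})=o(1)$.

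For some $\epsilon>0$ not depending on $A$, we have $|W_l|^2\le C\ell^2m/n\le n^{-\epsilon}$ for large $n$. Condition (D3) gives $\|B\,\mathbb EW_1W_1^\top\|\le8G/A$. Choose $R\ge3$ with $R\epsilon>2$, and then $A\ge32G/\kappa$. By (3.1), all terms in the bound of Proposition 3.1 tend to zero.

Since $na_{m+1}\to0$, we obtain white noise with drift $f$ and noise level $t$ as before. Proposition 3.2 completes the proof with $\rho=c_0/A$. ∎

**Proof of Theorem 4.5 (ii).** The class shrinks as $p$ increases, so we may assume $p>1/2$.

*The processes.* Let $T$ be a prime in $[n^{\epsilon_0},2n^{\epsilon_0}]$, and put
$$m=\lfloor(n/T^3)^{1/(2p)}\rfloor,\qquad L=\lceil T^{5/8}(n/m)^{1/2}\rceil,\qquad N=\lceil nT^{-1/32}\rceil,\qquad \nu=N/m.$$
Since $(s+1)(\frac12-\frac1{4p})<1$, we can choose $\epsilon_0>0$ so small that
$$\sqrt T\,L^{s+1}/n\to0,\qquad T^2/m\to0,\qquad \nu\to\infty.$$

Divide $[0,1]$ into $m$ equal cells. Fix a smooth density $\psi$ with compact support in $(0,1)$, and let $\psi_j(x)=m\psi(mx-j+1)$. For $A\subset\{1,\dots,m\}$, let $\psi_A$ be the average of the $\psi_j$ with $j\in A$.

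A *line* means one of the $T^2$ non-vertical lines of the plane $\mathbb F_T^2$. Given an injection $\iota:\mathbb F_T^2\to\{1,\dots,m\}$ with image $H$, apply Lemma B.1 with $g=1$ and runs of the single length $L$, at rate $\lambda_L=\sqrt T/n$. Take $\Psi=\psi_{\iota(\ell)}$ for a uniformly chosen line $\ell$. Then
$$\theta\sim T^{9/8}(nm)^{-1/2},\qquad f_\iota=1+\theta(\psi_H-1).$$

We check that these processes belong to $\mathcal P_2$ for large $n$. Smoothness of $\psi$ gives $\sum_kk^{2p}[\psi_j]_k^2\le Cm^{2p+1}$. Therefore
$$\sum_kk^{2p}[f_\iota]_k^2\le C\theta^2m^{2p+1}\le CT^{-3/4},\qquad \|f_\iota-1\|_\infty\le C\theta m/T^2\to0.$$
For $k<L$ we have $\beta_k\le2\sqrt TL/n\le L^{-s}\le b_k$, and $\beta_k=0$ otherwise.

Two independent lines coincide with probability $T^{-2}$ and otherwise share at most one point. Thus $\mathbb E|\ell\cap\ell'|^2\le2$, and
$$\big\|\mathbb E(\Psi-1)^{\otimes2}\big\|\le\big\|\mathbb E\Psi^{\otimes2}\big\|=\frac{m\|\psi\|^2}{T^2}\big(\mathbb E|\ell\cap\ell'|^2\big)^{1/2}\le\frac{Cm}{T^2}.$$
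The sum in (D2) is therefore at most $CL\theta m/T^2\le CT^{-1/4}$.

*An event typical of iid. samples.* For $N$ points in $[0,1]$, let $y_j$ be the number in cell $j$ minus $\nu$, and put $y(A)=\sum_{j\in A}y_j$. Let $\Delta=N\theta$. For large $n$,
$$T^{11/5}\nu\le\Delta^2\le T^{9/4}\nu.$$
Let $E_\iota$ be the event that all of the following hold:

(a) $y(H)\ge\Delta/2$;

(b) $|y(A)|\le\Delta/8$ whenever $A$ is the image of a union of at most $2\sqrt T$ lines;

(c) $\sum_jy_j^2\le T^{1/10}N$.

Under $f_\iota^{\otimes N}$ and for $A\subset H$, the variable $y(A)$ has mean $\Delta|A|(T^{-2}-m^{-1})$ and variance at most $2\nu|A|$. By Chebyshev's inequality, (a) holds with probability tending to one.

The sets in (b) have at most $2T^{3/2}$ elements, so the corresponding means are $o(\Delta)$. As $\Delta\le\nu T^{3/2}$, Bernstein's inequality bounds each failure probability by $2\exp(-T^{7/10}/C)$. There are at most $(T^2+1)^{2\sqrt T}$ such sets, so a union bound handles (b).

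Finally, $\mathbb E\sum_jy_j^2\le N+\Delta^2/T^2\le2N$, and Markov's inequality handles (c). Hence $f_\iota^{\otimes N}(E_\iota)\to1$, uniformly in $\iota$.

*No kernel reproduces this event.* Fix any kernel and draw $\iota$ uniformly at random. The number of runs meeting $\{1,\dots,n\}$ is Poisson with mean $(1+o(1))\sqrt T$. It is therefore at most $2\sqrt T$ with probability tending to one, and we restrict to this event.

Let $A_0\subset\mathbb F_T^2$ be the union of the lines of these runs, and let $A=\iota(A_0)$. The sample, and hence the output, depends on $\iota$ only through its restriction to $A_0$. Condition on the runs with their lines, on this restriction, and on the output. Then $H\setminus A$ is a uniformly random subset of $\{1,\dots,m\}\setminus A$ of size $T^2-|A|$.

If (c) fails or $|y(A)|>\Delta/8$, the output is not in $E_\iota$. Otherwise, since $\sum_jy_j=0$, the conditional mean of $y(H\setminus A)$ has modulus at most $|y(A)|\le\Delta/8$. Its conditional variance is at most
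$$\frac{T^2}{m-|A|}\sum_jy_j^2\le2T^{21/10}\nu.$$
Condition (a) requires $y(H\setminus A)\ge3\Delta/8$. By Chebyshev's inequality, this has conditional probability at most $32T^{21/10}\nu/\Delta^2\le32T^{-1/10}$.

Averaging over $\iota$, we find for every kernel an injection for which the output lies in $E_\iota$ with probability $o(1)$, uniformly over kernels. Hence $\delta_n(N,\mathcal P_2)\to1$, and the claim follows with $\epsilon=\epsilon_0/32$. ∎
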